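\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Cyclic Stepsizes Can Need Exponentially Fewer Samples in SGD\\ than Constant or Reversible Markovian Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic and randomized stepsizes have been compared with constant ones through the tail-index of the SGD iterates, used as a proxy for generalization. We compare them through the test error itself, for SGD with label noise in the small-noise or large-batch limit. For any finite-state Markovian schedule with tail-index above two, SGD follows a gradient flow of $\Tr\varphi(\nabla^2F)$ along the minimizers of the loss $F$, with an explicit $\varphi$. I.i.d.\ stepsizes give the same orbits as a constant stepsize, and no reversible chain can raise the sharpness above a constant times the initial trace of the Hessian. In contrast, cycles with only two stepsize values approximate every increasing $\varphi$ on compact ranges of positive curvature. This yields an exponential separation. For a diagonal linear network with $d$ standardized Gaussian features, a cycle chosen independently of the data learns $s$-sparse targets from $O(s\log d)$ samples. Every stable constant, i.i.d.\ or reversible schedule still fails with a number of samples proportional to $d$. So does a permutation of the successful cycle.
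\end{abstract}

\section{Introduction}

An overparameterized model is trained by minimizing an empirical loss $F$ that has a continuum of minimizers. They fit the sample equally well and may have very different test errors. Stochastic gradient descent (SGD) chooses among them through the recursion
\begin{equation}\label{sgd}
x_{k+1}=x_k-\eta_{k+1}\big(\nabla F(x_k)+\sigma\xi_{k+1}(x_k)\big),
\end{equation}
where $\eta_{k+1}$ is the stepsize and $\sigma\xi_{k+1}$ is the gradient noise. Experiments suggest that the choice can be improved by varying the stepsize periodically \cite{smith} or at random \cite{musso}.

G\"urb\"uzbalaban, Hu, \c{S}im\c{s}ekli and Zhu \cite{ghsz} asked when and why this happens. They introduced Markovian stepsizes, which cover the constant, i.i.d.\ and cyclic cases, and ranked such schedules by the tail-index they induce in linear regression. Their link to generalization is its reported correlation with heavy tails. The dependence of the test error on the schedule was left open. We determine which minimizer a Markovian schedule selects when the noise is small, and prove that the effect on sample complexity can be exponential.

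\textbf{Contributions.} Theorem~\ref{thm:flow} identifies the implicit regularizer of a Markovian schedule. The stepsizes are not sent to zero, and individual steps may exceed the usual stability threshold by any factor. The regularizer is described by a function $g(\lambda)$, the marginal price of a Hessian eigenvalue $\lambda$.

We then ask which prices are possible. For a reversible chain, $g$ is constant up to a factor two, except within a constant factor of the edge of stability (Theorem~\ref{thm:rev}). For cycles, the only restriction on the closure of the possible shapes is $g\ge g(0)$, and two stepsize values suffice (Theorem~\ref{thm:univ}). A cycle can therefore penalize the bulk of the Hessian spectrum while ignoring its outliers.

Our main result, Theorem~\ref{thm:sep}, turns this into a separation between $O(s\log d)$ and $\Omega(d)$ samples. The lower bound holds at every stopping time of the limiting dynamics, and for arbitrarily small initialization. It also applies to a rearrangement of the successful cycle. Hence no quantity that depends only on the frequencies of the stepsizes can predict generalization. The cyclic tail-index computed in \cite{ghsz} for isotropic Gaussian data is such a quantity.

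\section{Technical Background and Literature Review}

\textbf{Label noise and flat minima.} Blanc et al.\ \cite{blanc} showed that label noise penalizes the trace of the Hessian. Li, Wang and Arora \cite{lwa} derived the corresponding gradient flow as the stepsize vanishes; see \cite{ssp} for other kinds of noise. For a constant stepsize $\eta$ that need not be small, Damian, Ma and Lee \cite{dml} found the regularizer $-\Tr\log(I-\frac\eta2\nabla^2F)$. These are the closest predecessors of Theorem~\ref{thm:flow}, and the third-derivative mechanism behind it is theirs. In diagonal linear networks, both label noise \cite{haochen,lwa} and small initialization \cite{woodworth} produce a bias of $\ell_1$ type. We use a design on which $\ell_1$ minimization fails. Latent factors are a known cause of such failures, and Kelner et al.\ \cite{kelner} repair them by explicitly rescaling the features.

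\textbf{Non-constant stepsizes.} Cycles can speed up optimization on quadratics \cite{agz,goujaud,oymak}, and their order governs the amplification of noise \cite{agz}. Annealing can provably help generalization \cite{lwm,nakkiran}, and loss spikes have been linked to feature learning empirically \cite{zhu}. We know of no earlier description of the regularizers that stepsize schedules can produce.

\textbf{Setting.} We make two assumptions.
\begin{itemize}
\item[\textbf{(A1)}] $F$ is smooth, and $\Gamma$ is a smooth embedded submanifold on which $\nabla F=0$, $H:=\nabla^2F\succeq0$ and $\ker H(y)=T_y\Gamma$.
\item[\textbf{(A2)}] The $\xi_k$ are i.i.d.\ centered random vector fields, independent of the stepsizes, with $\E\,\xi(y)\xi(y)^T=H(y)$ for $y\in\Gamma$. On compact sets, $\|\xi(x)\|_{L^4}\le C$ and $\|\xi(x)-\xi(x')\|_{L^4}\le C\|x-x'\|$, uniformly in $\sigma$.
\end{itemize}
For the loss $F=\frac1{2n}\sum_i(\text{residual}_i)^2$ of a smooth model, with $F=0$ on $\Gamma$, (A2) covers two standard algorithms. One samples batches of size $b=\sigma^{-2}$ with replacement and adds a fresh random sign to each label. The other uses the full batch and label perturbations $\pm\sigma\sqrt n$.

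\textbf{Markovian stepsizes.} A \emph{schedule} is a sequence $\eta_k=\eta(\omega_k)>0$, where $(\omega_k)_{k\in\mathbb Z}$ is a stationary irreducible finite Markov chain with transition matrix $P$ and invariant law $\mu$. It is \emph{cyclic} if $P$ is a cyclic permutation, and \emph{reversible} if $P$ is self-adjoint on $L^2(\mu)$. Constant and i.i.d.\ stepsizes, two-state chains and birth--death chains are reversible.

Write $\rho(\cdot)$ for the spectral radius. In a direction of curvature $\lambda$, the linearization of \eqref{sgd} multiplies by $1-\eta_k\lambda$. Its \emph{tail-index} is the critical moment
\[
\alpha(\lambda)=\sup\big\{p>0:\rho\big(P\diag|1-\eta\lambda|^p\big)<1\big\}.
\]
With $D_\lambda=\diag(1-\eta\lambda)^2$, we have $\alpha(\lambda)>2$ exactly when $\rho(PD_\lambda)<1$. The \emph{edge of stability} is
\[
\lambda_c=\inf\{\lambda>0:\rho(PD_\lambda)\ge1\}\in[2/\eta_{\max},\infty).
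\]
We call the schedule \emph{stable at} $y\in\Gamma$ if $\lmax(H(y))<\lambda_c$.

\section{Main Results}\label{sec:main}

\textbf{SGD with Markovian stepsizes.} For $0<\lambda<\lambda_c$, let $V_k$ be the stationary solution of
\begin{equation}\label{V}
V_k=(1-\eta_k\lambda)^2V_{k-1}+\lambda\eta_k^2,
\qquad\text{namely}\qquad
V_k=\lambda\sum_{j\le k}\eta_j^2\prod_{j<i\le k}(1-\eta_i\lambda)^2 .
\end{equation}
Put $g(0)=\E\eta_1^2$ and define the \emph{profile} of the schedule by
\begin{equation}\label{g}
g(\lambda):=2\E[\eta_1V_0]=\E[\eta_1^2(1+\lambda V_0)]
=g(0)+\lambda^2\big\langle\eta^2,(I-PD_\lambda)^{-1}P\eta^2\big\rangle_\mu .
\end{equation}
The middle expression follows from $\E V_1=\E V_0$, and the last from the series in \eqref{V}. Let
\[
\varphi(\lambda)=\int_0^\lambda g,\qquad R(y)=\Tr\varphi(H(y)).
\]
On the part of $\Gamma$ where the schedule is stable, consider the Riemannian gradient flow
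\begin{equation}\label{flow}
\dot y=-\tfrac14\nabla_\Gamma R(y).
\end{equation}

\begin{theorem}\label{thm:flow}
Assume (A1) and (A2), fix a schedule, and let $y$ solve \eqref{flow} on $[0,T]$. If $x_0\to y(0)$ as $\sigma\to0$, then
$\max_{k\le T/\sigma^2}\|x_k-y(k\sigma^2)\|\to0$ in probability.
\end{theorem}

The longer proofs are in the Appendix. The first consequence is that independent randomization gives nothing new.

\begin{proposition}\label{prop:iid}
For i.i.d.\ stepsizes, \eqref{flow} agrees up to a linear change of time with the flow of the constant stepsize $\bar\eta=\E\eta_1^2/\E\eta_1$.
\end{proposition}
\begin{proof}
Here $\lambda_c=2/\bar\eta$ and $V_0$ is independent of $\eta_1$. Thus \eqref{g} gives $g(\lambda)=g(0)/(1-\lambda\bar\eta/2)$.
\end{proof}

\begin{remark}
Fix $\bar\eta$, $\lambda<2/\bar\eta$ and $p>2$. Consider the law on $\{\bar\eta/2,M\}$ with $\E\eta^2/\E\eta=\bar\eta$. Its moment $\E|1-\eta\lambda|^p$ is below $1$ at $M=\bar\eta$ and grows like $M^{p-2}$, so it equals $1$ for some $M$. The tail-index $\alpha(\lambda)$ can therefore take any value in $(2,\infty)$ while the orbits stay the same.
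\end{remark}

\textbf{SGD with reversible stepsizes.} The next bound does not depend on the number of states, the mixing time or the size of the steps.

\begin{theorem}\label{thm:rev}
There is an absolute constant $c_0\in(0,1/6]$ such that every reversible schedule satisfies
\begin{equation}\label{flat}
g(0)\le g(\lambda)\le2g(0)\qquad(0<\lambda<c_0\lambda_c).
\end{equation}
For every loss satisfying (A1), the solutions of \eqref{flow} then obey
\begin{equation}\label{barrier}
\lmax(H(y(t)))\le c_0^{-1}\Tr H(y(0)).
\end{equation}
The bound \eqref{barrier} also holds for every schedule, reversible or not, with $\eta_{\max}\le1/\lmax(H(y(0)))$.
\end{theorem}

\textbf{SGD with cyclic stepsizes.} Multiplying $g$ by a positive constant only rescales time, so we classify profiles up to such factors.

\begin{theorem}\label{thm:univ}
Let $\psi$ be continuous on $[0,L]$. Then $\psi$ is a uniform limit of positive multiples of profiles of schedules with $\lambda_c>L$ if and only if $\psi\ge\psi(0)\ge0$.

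In that case the schedules can be chosen cyclic, with two stepsize values each. They can also be chosen so that each cycle has a permutation whose profile $\tilde g$ satisfies $\tilde g\le6\tilde g(0)$ on $[0,L]$.
\end{theorem}

In particular, $\varphi'$ can approximate any nonnegative continuous function on an interval $[\ell,L]$ with $\ell>0$. This includes concave penalties such as $\log\det(I+H)$, whereas a constant stepsize always has a convex $\varphi$.

The construction uses long steps $M$ among short steps $h$. A first long step injects noise. The next $m$ short steps remove it from the sharp directions, and a second long step amplifies what is left. Such a pair contributes about $M^4\lambda^2(1-h\lambda)^{2m}$ to the profile, which peaks near $\lambda=1/(mh)$. The spacing of the long steps thus selects the curvatures that are penalized.

\section{Comparisons of Sample Complexities}\label{sec:comp}

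A diagonal linear network has parameters $w=(w^+,w^-)\in\R^{2d}$ and predicts $a^T\beta$, where $\beta_j=\frac12((w_j^+)^2-(w_j^-)^2)$. Given i.i.d.\ inputs $a^{(1)},\dots,a^{(n)}$ labeled by $\beta^*$, its loss and its relative test error are
\[
F(w)=\frac1{2n}\sum_{i=1}^n\langle a^{(i)},\beta-\beta^*\rangle^2,
\qquad
\mathcal E(w)=\frac{\E\langle a,\beta-\beta^*\rangle^2}{\E\langle a,\beta^*\rangle^2}.
\]
The zero predictor has $\mathcal E=1$. We take $\Gamma=\{w\in(0,\infty)^{2d}:F(w)=0\}$, which satisfies (A1) when the inputs are linearly independent.

For $\vartheta>0$, let $w^\vartheta\in\Gamma$ be the point with $w_j^+w_j^-=\vartheta^2$ for all $j$ whose $\beta$ minimizes
\[
\sum_jQ(\beta_j/\vartheta^2),\qquad Q(u)=\int_0^u\operatorname{arsinh}v\,dv,
\]
among all interpolators. This is where the gradient flow of $F$ ends when all weights start at $\vartheta$ \cite{woodworth}. It models the result of a warm-up with small steps.

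The features have unit variance, and most of them share a strong common factor. The label is a sparse contrast among those features.
\begin{itemize}
\item[\textbf{(A3)}] Let $\delta=c_1/d$, and split $\{1,\dots,d\}$ into sets $I$ and $J$ with $|I|=\lfloor c_2d\rfloor$. With $\zeta_0,\dots,\zeta_d$ independent standard Gaussians,
\[
a_j=\zeta_j\quad(j\in I),\qquad a_j=\sqrt{1-\delta^2}\,\zeta_0+\delta\zeta_j\quad(j\in J).
\]
The support $S\subset J$ of $\beta^*$ has even size $s\ge2$. Half of the nonzero entries equal $1/(s\delta)$ and half equal $-1/(s\delta)$.
\end{itemize}

\begin{theorem}\label{thm:sep}
There are absolute constants $c_1,c_2,c,C>0$ with the following property. For every $d\ge2$ and $\varepsilon\in(0,1)$ there are a cycle $\mathcal C$ with two stepsize values, a permutation $\mathcal C'$ of it, and a time $T_0$, all depending only on $d$ and $\varepsilon$. Assume (A2), (A3) and
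\[
Cs\log d\le n\le cd.
\]
With probability at least $1-e^{-cn}$ over the sample, both of the following statements hold.
\begin{itemize}
\item[(i)] SGD with the cycle $\mathcal C$, started at $w^1$, satisfies for every $t\ge T_0$
\[
\lim_{\sigma\to0}\mathbb P\big(\mathcal E(x_{\lfloor t/\sigma^2\rfloor})\le\varepsilon\big)=1 .
\]
\item[(ii)] Let $x_0\in\Gamma$ have $\Tr H(x_0)\le5d$. This includes $w^\vartheta$ for all $\vartheta\in(0,1]$. Use any reversible schedule that is stable at $x_0$, any schedule with $\eta_{\max}\le1/\lmax(H(x_0))$, or the cycle $\mathcal C'$. Then for every $T$,
\[
\lim_{\sigma\to0}\mathbb P\Big(\min_{k\le T/\sigma^2}\mathcal E(x_k)\ge\tfrac12\Big)=1 .
\]
\end{itemize}
\end{theorem}

The cycle $\mathcal C$ does not depend on $I$, $S$, $s$ or $n$, while the schedule in (ii) may be tuned to the sample and the target. The proof also shows that the interpolator of least $\ell_1$ norm has $\mathcal E\ge1/2$.

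The reason for the separation is that the common factor creates one outlier in the Hessian. Learning $\beta^*$ makes this outlier larger. Memorizing the sample with the features in $I$ keeps it small, but creates a bulk of small eigenvalues. The cycle $\mathcal C$ charges for the bulk and almost nothing for the outlier, so it moves to the sharper solution that generalizes. Theorem~\ref{thm:rev} forbids this move to reversible schedules.

\section{Conclusion}

With small label noise, a schedule acts on generalization through its profile. Cycles can realize every shape allowed by $g\ge g(0)$, reversible chains cannot, and the difference can be exponential in the sample complexity. It is decided by the order of the stepsizes.

The results concern $\sigma\to0$ with the problem and the schedule fixed, on time scales of order $\sigma^{-2}$. We have not bounded the cycle length or the batch-size needed in Theorem~\ref{thm:sep}, and our cycles differ from the triangular ones used in practice. Schedules with tail-index at most two are not covered, since the variance that defines the profile is then infinite.

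\appendix
\section{Technical Lemmas}

\begin{lemma}\label{lem:basic}
For every schedule:
(i) $g\ge g(0)$;
(ii) if $\lambda\eta_{\max}\le1$, then $\lambda V_k\le\lambda\eta_{\max}$ and $g(\lambda)\le(1+\lambda\eta_{\max})g(0)$;
(iii) $\varphi(\lambda)\to\infty$ as $\lambda\uparrow\lambda_c$;
(iv) if $g\le\kappa g(0)$ on $(0,\lmax(H(y(0)))]$, then $\Tr H(y(t))\le\kappa\Tr H(y(0))$ along \eqref{flow}.
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{g}. For (ii), apply $(1-x)^2X+x^2\le X$, valid for $0\le x\le X\le1$, to the recursion for $\lambda V_k$.

For (iii), note that $\rho(PD_{\lambda_c})=1$. The entries of $\mu$ and $\eta$ are positive, so the nonnegative series $\sum_m\langle\eta^2,(PD_\lambda)^mP\eta^2\rangle_\mu$ diverges at $\lambda_c$. By Fatou's lemma, $g\to\infty$ there. Since $g$ is rational, it has a pole and is not integrable.

For (iv), $R$ decreases along the flow, so $g(0)\Tr H(y(t))\le R(y(t))\le R(y(0))\le\kappa g(0)\Tr H(y(0))$.
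\end{proof}

\begin{lemma}\label{lem:kl}
For vectors $p>0$ and $q\ge0$, let $\mathcal D(q,p)=\sum_i\big(p_i-q_i+q_i\log(q_i/p_i)\big)$. Then
\[
\|p-q\|_1\le\mathcal D+2\sqrt{\mathcal D\|q\|_1}.
\]
If all nonzero $q_i$ are at least $1$, then also $\|p-q\|_1\ge\min(\mathcal D,1/2)$.
\end{lemma}
\begin{proof}
From $\log x\le2(\sqrt x-1)$ we get $\mathcal D\ge\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$, and the first claim follows by Cauchy--Schwarz. If $\|p-q\|_1\le1/2$, then $p_i\ge q_i/2$ for all $i$. Since $x-1-\log x\le|x-1|$ for $x\ge1/2$, we get $\mathcal D\le\|p-q\|_1$.
\end{proof}

\section{Technical Proofs}

\subsection{Proofs of Results in Section~\ref{sec:main}}

\subsubsection*{Proof of Theorem~\ref{thm:flow}}

We use the perturbed test function method \cite{ky}. Choose a compact neighborhood $\mathcal N\subset\Gamma$ of the path such that the schedule is stable on a slightly larger compact neighborhood. There the nonzero eigenvalues of $H$ are bounded away from $0$, and the nearest-point projection $\pi$ onto $\Gamma$ is smooth in a tube.

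Put $y_k=\pi(x_k)$, $z_k=x_k-y_k$ and $r_k=\|z_k\|+\sigma$. Let $\tau$ be the first $k$ with $y_k\notin\mathcal N$ or $\|z_k\|>r$, where $r$ is small and fixed. Below $k<\tau$, and $\E_k$ and $\|\cdot\|_4$ denote the expectation and the $L^4$ norm given the past. Constants are independent of $r$ once $\sigma$ is small in terms of $r$. Write $\Pi_T,\Pi_N$ for the tangent and normal projections.

\textbf{Step 1: one iteration.} Replace $\sigma\xi_{k+1}(x_k)$ by its truncation $\bar\xi=\sigma\xi\,1_{\{\sigma\|\xi\|\le r\}}$. By the fourth moment bound, this alters the trajectory up to $\tau\wedge T/\sigma^2$ with probability $o(1)$. It keeps $x_{k+1}$ in the tube. By (A2), $\xi(y_k)$ is almost surely normal to $\Gamma$, and
\[
\|\bar\xi\|_4\le C\sigma,\qquad\|\Pi_T\bar\xi\|_4\le Cr_k^2,\qquad
\E_k\bar\xi=O(\sigma^3),\qquad\E_k\bar\xi\bar\xi^T=\sigma^2H+O(r_k^3).
\]
Here and below derivatives and projections are taken at $y_k$. With $\eta=\eta_{k+1}$, Taylor's formula gives
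\[
\Delta:=x_{k+1}-y_k=(I-\eta H)z_k-\tfrac\eta2\nabla^3F[z_k,z_k]-\eta\bar\xi+O(\|z_k\|^3).
\]
The first term is normal, so $\|\Pi_T\Delta\|_4\le Cr_k^2$. Since $\pi(y_k+\Pi_N\Delta)=y_k$ and $d\pi(y_k)=\Pi_T$, we have $y_{k+1}-y_k=\Pi_T\Delta+O(\|\Delta\|\,\|\Pi_T\Delta\|)$. Consequently
\begin{gather}
\E_k[y_{k+1}-y_k]=-\tfrac12\E_k[\eta]\,\Pi_T\nabla^3F[z_k,z_k]+O(r_k^3),\label{dy}\\
\|y_{k+1}-y_k\|_4+\|z_{k+1}-(I-\eta H)z_k+\eta\bar\xi\|_4\le Cr_k^2.\label{dz}
\end{gather}

\textbf{Step 2: quadratic correctors.} Let $N_\omega=(I-\eta(\omega)H)\Pi_N$. On families of symmetric matrices define
\[
(\mathcal L_yU)_\omega=\sum_{\omega'}P(\omega,\omega')N_{\omega'}U_{\omega'}N_{\omega'}.
\]
We have $\|\mathcal L_y^m\|\le C\sum_\lambda\|(PD_\lambda)^m\|\to0$, the sum being over the nonzero eigenvalues of $H(y)$. Hence, for a smooth family $B_\omega(y)$, the family $U=(I-\mathcal L_y)^{-1}B$ is smooth in $y$. Put $W_k=z_k^TU_{\omega_k}(y_k)z_k$. By \eqref{dz} and the conditional independence of $\bar\xi$ and $\omega_{k+1}$,
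\begin{equation}\label{dW}
\E_kW_{k+1}-W_k=-z_k^TB_{\omega_k}z_k+\sigma^2G(\omega_k,y_k)+O(r_k^3),
\qquad \E_kW_{k+1}^2\le Cr_k^4,
\end{equation}
where $G(\omega,y)=\sum_{\omega'}P(\omega,\omega')\eta(\omega')^2\Tr(U_{\omega'}H)$.

\textbf{Step 3: the iterates stay near $\Gamma$.} Take $B=\Pi_N$, so that $\|z_k\|^2\le W_k\le C\|z_k\|^2$. For small $r$, \eqref{dW} gives $\E_kW_{k+1}\le(1-c)W_k+C\sigma^2$ with $c\in(0,1/2)$. By H\"older's inequality and convexity,
\[
\E_kW_{k+1}^{1+\epsilon}\le(\E_kW_{k+1})^{1-\epsilon}(\E_kW_{k+1}^2)^\epsilon
\le C^\epsilon\big((1-c)W_k+C\sigma^2\big)^{1+\epsilon}
\le C^\epsilon(1-c)W_k^{1+\epsilon}+C'\sigma^{2+2\epsilon}.
\]
Fix $\epsilon\in(0,1/2)$ with $C^\epsilon(1-c)<1$. Summing over $k$ gives
\[
\sum_{k\le T/\sigma^2}\E\big[\|z_k\|^{2+2\epsilon}1_{k\le\tau}\big]\le C\big(\|z_0\|^{2+2\epsilon}+\sigma^{2\epsilon}\big)\to0.
\]
Therefore
\begin{equation}\label{small}
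\max_{k\le\tau\wedge T/\sigma^2}\|z_k\|\to0\ \text{ in probability},
\qquad\sum_{k\le T/\sigma^2}\E[r_k^31_{k<\tau}]\to0.
\end{equation}

\textbf{Step 4: the drift.} Fix a vector $e$. Now take $B_\omega=(P\eta)(\omega)B^0$, where $B^0=\Pi_N\nabla^3F[\Pi_Te]\,\Pi_N$. Expanding $U=\sum_m\mathcal L_y^mB$ shows that the $\mu$-average of $G(\cdot,y)$ is
\[
\bar G=\sum_{m\ge0}\E\Big[\eta_0^2\eta_{m+1}\Tr\Big(B^0H\prod_{i=1}^m(I-\eta_iH)^2\Big)\Big]
=\tfrac12\Tr\big(B^0g(H)\big)=\tfrac12\langle\nabla_\Gamma R,e\rangle.
\]
The last equality is the derivative formula for a spectral function, applied to the nonzero eigenvalues. By irreducibility, $(I-P)\hat G=G-\bar G$ has a solution that is smooth in $y$. Set
\[
Y_k=\langle y_k,e\rangle-\tfrac12W_k-\tfrac12\sigma^2\hat G(\omega_k,y_k).
\]
The terms quadratic in $z_k$ cancel between \eqref{dy} and \eqref{dW}, so
\[
\E_k[Y_{k+1}-Y_k]=-\tfrac14\sigma^2\langle\nabla_\Gamma R(y_k),e\rangle+O(r_k^3),
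\qquad\E_k(Y_{k+1}-Y_k)^2\le Cr_k^4 .
\]
By \eqref{small} and Doob's inequality, uniformly in $k\le\tau\wedge T/\sigma^2$,
\[
y_k=y_0-\tfrac14\sigma^2\sum_{i<k}\nabla_\Gamma R(y_i)+o_{\mathbb P}(1).
\]
Gr\"onwall's inequality gives $y_k-y(k\sigma^2)=o_{\mathbb P}(1)$ uniformly on this range. Together with \eqref{small}, this implies $\mathbb P(\tau\le T/\sigma^2)\to0$ and proves the theorem. \hfill$\Box$

\subsubsection*{Proof of Theorem~\ref{thm:rev}}

Inner products are in $L^2(\mu)$. The function
\[
\Phi(u)=\exp\Big(2\int_0^1\log|1-uv|\,dv\Big)
\]
is positive and continuous on $[0,\infty)$. It is smooth near $0$ with $\Phi(0)=1$, and $\Phi(u)/u^2\to e^{-2}$ at infinity. Hence there is an absolute $C_*\ge2$ with
\begin{equation}\label{Phi}
1/\Phi(u)\le1+C_*u,\qquad\Phi(u)\ge u^2/C_*.
\end{equation}
Set $c_0=1/(2C_*^2)$. Fix $\lambda<c_0\lambda_c$, and put $\Lambda=\lambda/c_0$ and $D_*=\diag\Phi(\eta\Lambda)$.

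\textbf{Step 1: averaging the stability condition.} For $0<\lambda'\le\Lambda$, the self-adjoint operator $D_{\lambda'}^{1/2}PD_{\lambda'}^{1/2}$ has norm below $1$. Thus $\E\prod_{i=1}^m(1-\eta_i\lambda')^2\le\E(1-\eta_1\lambda')^2$. By Jensen's inequality,
\[
\E\prod_{i=1}^m\Phi(\eta_i\Lambda)\le\frac1\Lambda\int_0^\Lambda\E\prod_{i=1}^m(1-\eta_i\lambda')^2\,d\lambda'
\]
is bounded in $m$. So $\rho(PD_*)\le1$, which implies $\langle f,Pf\rangle\le\langle f,D_*^{-1}f\rangle$ for all $f$.

\textbf{Step 2: stability with a margin.} Write $x=\eta\lambda$ and $\tilde D=D_\lambda+\diag(x^2)=\diag(1-2x+2x^2)$. Let $t=\lambda/(C_*\Lambda)<1$. Split $f\ge0$ as $f_1+f_2$, supported on $\{x\le1/2\}$ and $\{x>1/2\}$ respectively. Since $\langle f_2,Pf_2\rangle\ge0$,
\begin{align*}
\langle f,Pf\rangle&\le(1-t)\langle f_1,Pf_1\rangle+t\big\langle f_1+f_2/t,\,P(f_1+f_2/t)\big\rangle\\
&\le\big\langle f_1,(1-t+tD_*^{-1})f_1\big\rangle+\big\langle f_2,(tD_*)^{-1}f_2\big\rangle .
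\end{align*}
On $\{x\le1/2\}$, \eqref{Phi} gives $1-t+t/D_*\le1+x\le1/\tilde D$. On $\{x>1/2\}$, it gives $tD_*\ge x^2/(c_0C_*^2)=2x^2\ge\tilde D$. Hence $\langle f,Pf\rangle\le\langle f,\tilde D^{-1}f\rangle$ for all $f\ge0$. By the Perron--Frobenius theorem, $\rho(P\tilde D)\le1$.

\textbf{Step 3: the profile.} Take $u>0$ with $P\tilde Du\le u$, that is, $P(x^2u)\le(I-PD_\lambda)u$. The operator $\mathcal G=(I-PD_\lambda)^{-1}P=\sum_m(PD_\lambda)^mP$ is self-adjoint and has nonnegative entries. Applying $(I-PD_\lambda)^{-1}$ gives $\mathcal G(x^2u)\le u$. So the self-adjoint operator $\diag(x)\,\mathcal G\diag(x)$ has spectral radius at most $1$. By \eqref{g},
\[
g(\lambda)-g(0)=\big\langle\eta,\diag(x)\,\mathcal G\diag(x)\,\eta\big\rangle\le\langle\eta,\eta\rangle=g(0).
\]
This proves \eqref{flat}.

If $\lmax(H(y(0)))\ge c_0\lambda_c$, then \eqref{barrier} follows from $\lmax(H(y(t)))<\lambda_c$. Otherwise it follows from \eqref{flat} and Lemma~\ref{lem:basic}(iv). For schedules with short steps, use Lemma~\ref{lem:basic}(ii) and (iv). \hfill$\Box$

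\subsubsection*{Proof of Theorem~\ref{thm:univ}}

Necessity is Lemma~\ref{lem:basic}(i). For sufficiency fix $h\le1/(2L)$, and write
\[
x=h\lambda,\qquad X=M\lambda,\qquad\kappa=2/(2-x),\qquad U_k=\lambda V_k.
\]
A short step $h$ maps $U$ to $(1-x)^2U+x^2$, with fixed point $\kappa-1$. A long step $M$ maps $U$ to $(1-X)^2U+X^2$. By \eqref{g}, the profile of a cycle is proportional to the sum of $\eta_k^2(1+U_{k-1})$ over one period.

\textbf{Step 1: blocks.} A block of type $(j,m)$ consists of one long step, $m$ short steps, $j$ long steps, and finally $\lceil M^{3/2}\rceil$ short steps. We require $m=0$ if $j=0$. Consider cycles made of any number of blocks from a fixed finite set of types, and let $M\to\infty$.

Over a block, $\prod|1-\eta_k\lambda|\le\exp\big(\lambda((j+1)M-hM^{3/2})\big)<1$ for $0<\lambda\le2L$ and large $M$. Hence $\lambda_c>L$. We claim that each block contributes
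\begin{equation}\label{block}
M^{2j+2}\big(\kappa^2\lambda^{2j}(1-x)^{2m}+o(1)\big)
\end{equation}
to the sum, uniformly in $\lambda\in[0,L]$ and in the cycle.

If $\lambda\le M^{-5/4}$, Lemma~\ref{lem:basic}(ii) gives $U_k\le M^{-1/4}$. The contribution is then $(j+1+o(1))M^2$. This agrees with \eqref{block} both for $j=0$ and for $j\ge1$.

If $\lambda>M^{-5/4}$, the final run of short steps contracts by $\exp(-2hM^{1/4})$ or more, while the rest of the block expands at most polynomially in $M$. So every block starts with $U=\kappa-1+O(1/M)$. After its first long step, $U=\kappa X^2+O(1+X)$. After the $m$ short steps and $i$ further long steps, induction gives
\[
U=\kappa X^{2i+2}(1-x)^{2m}+O\big((1+X)^{2i+1}\big).
\]
The last long step therefore contributes $M^{2j+2}(\kappa\lambda^{2j}(1-x)^{2m}+o(1))$, and the steps before it contribute $O(M^{2j})$. Summing a geometric series, the final run contributes
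\[
\frac{h^2\kappa X^{2j+2}(1-x)^{2m}}{x(2-x)}+O\Big(M^{3/2}+\frac{(1+X)^{2j+1}}\lambda\Big)
=M^{2j+2}\big((\kappa-1)\kappa\lambda^{2j}(1-x)^{2m}+o(1)\big).
\]
Adding these proves \eqref{block}.

Given weights $v_{j,m}\ge0$, use $\lfloor v_{j,m}h^{2j}M^{2(j_{\max}-j)+1}\rfloor$ blocks of type $(j,m)$. A multiple of the profile then converges uniformly to
\[
\kappa^2\Big(v_{0,0}+\sum_{j\ge1,\,m}v_{j,m}\,x^{2j}(1-x)^{2m}\Big).
\]

\textbf{Step 2: density.} Choose $h$ so small that $\kappa^2$ is as close to $1$ on $[0,L]$ as required, and take $v_{0,0}=\psi(0)$. Up to an arbitrarily small error, $\psi(\lambda)-\psi(0)=\Psi(h\lambda)$ with $\Psi\ge0$ continuous and compactly supported in $(0,1)$. Let $b_{N,j}(x)=\binom Njx^j(1-x)^{N-j}$. Then, uniformly on $[0,1]$,
\[
\sum_{j=1}^{N-1}\Psi(j/N)\sqrt{4\pi j(1-j/N)}\;b_{N,j}(x)^2\longrightarrow\Psi(x).
\]
Indeed, the terms with $|j/N-x|>N^{-1/4}$ are negligible by Hoeffding's inequality. Also $\sqrt{4\pi Nx(1-x)}\sum_jb_{N,j}(x)^2\to1$ uniformly on compact subsets of $(0,1)$, by the local limit theorem for the difference of two independent binomial variables. These polynomials have the form obtained in Step 1.

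\textbf{Step 3: the permutation.} For large $M$ there are enough short steps to reorder the cycle so that each long step is followed by at least $2M/h$ short ones. Reordering does not change $\lambda_c$.

Suppose $U\le2$ before a long step. After it and $i$ short steps,
\[
U\le1+(1-x)^{2i}(1+3X^2).
\]
Before the next long step we thus have $U\le1+e^{-4X}(1+3X^2)\le2$. The stationary solution is a limit of solutions started from $0$, so it obeys these bounds.

Each long step now contributes at most $3M^2$. The short steps that follow contribute at most $3h^2$ each, plus a total of at most $3h^2X^2/x\le3M^2$. The sum over a period is at most $6\sum_k\eta_k^2$, so $\tilde g\le6\tilde g(0)$. \hfill$\Box$

\subsection{Proofs of Results in Section~\ref{sec:comp}}

\subsubsection*{Proof of Theorem~\ref{thm:sep}}

Set $c_1=c_0/20$ and $r=|I|$. In the estimates below, $C$ denotes absolute constants that do not depend on $c_2$ or on the constant $\varrho\in(0,1)$ of Step 1. We choose $c_2$ and $\varrho$ small, and then the constants in the range of $n$. That range forces $d$ to be as large as we wish. By Theorem~\ref{thm:flow}, it suffices to show that the flows exist for all times, with $\mathcal E\le\varepsilon/2$ after time $T_0$ in (i) and $\mathcal E\ge9/16$ always in (ii).

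\textbf{Step 1: the sample.} Let $A_j,Z_j\in\R^n$ be the sample vectors of $a_j,\zeta_j$ divided by $\sqrt n$. Put $A=[A_1,\dots,A_d]$ and $Z=[Z_1,\dots,Z_d]$. With probability at least $1-e^{-cn}$:
\begin{itemize}
\item[(a)] $|Z_i^TZ_j-1_{i=j}|\le0.01$ for $0\le i,j\le d$;
\item[(b)] the $n\times r$ matrix $Z_I$ has all $n$ singular values at least $2$;
\item[(c)] $\|e_S\|_1\le\varrho\|e_{S^c}\|_1$ whenever $Ze\in\operatorname{span}(Z_0)$.
\end{itemize}
Property (a) follows from Bernstein's inequality. For (b), the least singular value of $\sqrt nZ_I$ is at least $\sqrt r-2\sqrt n$ with probability at least $1-e^{-n/2}$ \cite[Ch.~9]{fr}, and we arrange $r\ge16n$. For (c), project onto $Z_0^\perp$. Then $e$ lies in the kernel of an $(n-1)\times d$ Gaussian matrix. Such a kernel satisfies (c) with probability at least $1-2e^{-c(\varrho)n}$ once $n\ge C(\varrho)s\log d$. This is the stable null space property \cite[Chs.~6 and 9]{fr}.

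By (a), each $A_j$ has squared norm in $[1/2,5/4]$, and so does each convex combination of the $A_j$ with $j\in J$. Since $\sum_j\beta_j^*=0$, we have $\|A\beta^*\|=\|Z\delta\beta^*\|\le2$. By (b) there is an interpolator $\beta^\circ$ supported on $I$ with $\|\beta^\circ\|_2\le1$, and so $\|\beta^\circ\|_1\le\sqrt d$.

For any interpolator $\beta$, define $e_j=\beta_j$ on $I$ and $e_j=\delta(\beta_j-\beta_j^*)$ on $J$. Then $Ze\in\operatorname{span}(Z_0)$, so (c) applies. The label has variance $1/s$ and the features have variance $1$. Hence
\begin{equation}\label{risk}
\|e_S\|_1^2\le s\|e_S\|_2^2\le\mathcal E\le s\|\beta-\beta^*\|_1^2 .
\end{equation}

\textbf{Step 2: the flow.} Let $p_j^\pm=(w_j^\pm)^2/2$ and $\gamma_j=2(p_j^++p_j^-)$. Then $\gamma_j=2\sqrt{\beta_j^2+(w_j^+w_j^-)^2}$. The nonzero eigenvalues of $H$ are the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of
\[
K=\sum_j\gamma_jA_jA_j^T .
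\]
Put $\theta_j=A_j^Tg(K)A_j$, so that $\partial R/\partial w_j^\pm=2\theta_jw_j^\pm$. The normal space of $\Gamma$ consists of the vectors $(\pm w_j^\pm A_j^T\nu)_j$ with $\nu\in\R^n$. Thus \eqref{flow} reads
\begin{equation}\label{mirror}
\tfrac{d}{dt}\log p_j^\pm=-\theta_j\pm A_j^T\nu(t),
\qquad\text{and so}\qquad\tfrac d{dt}\log(w_j^+w_j^-)=-\theta_j .
\end{equation}
While $\lambda_1$ stays bounded away from $\lambda_c$, the $\gamma_j$ and $\theta_j$ are bounded. By \eqref{mirror} no coordinate can then reach zero in finite time. Since $R$ decreases, Lemma~\ref{lem:basic}(iii) shows that the flow from any stable point exists for all times.

For an interpolator $\tilde\beta$, let $q_j^\pm=\max(\pm\tilde\beta_j,0)$. Because $A(\beta-\tilde\beta)=0$, \eqref{mirror} gives
\begin{equation}\label{dD}
\tfrac d{dt}\mathcal D(q,p)=-\sum_j\theta_j\big(\gamma_j/2-|\tilde\beta_j|\big).
\end{equation}
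We write $q^*,\mathcal D^*$ and $q^\circ,\mathcal D^\circ$ for the choices $\tilde\beta=\beta^*$ and $\tilde\beta=\beta^\circ$.

Let $m_I=\sum_I\gamma_j$, $m_J=\sum_J\gamma_j$ and $\bar A=\sum_J\gamma_jA_j/m_J$. Then
\begin{equation}\label{split}
K=m_J\bar A\bar A^T+K',\qquad K'\succeq0,\qquad\Tr K'\le C(m_I+\delta^2m_J).
\end{equation}
In particular $\lambda_1\ge m_J\|\bar A\|^2\ge m_J/2\ge\|\beta_J\|_1$.

\textbf{Step 3: the cycles.} Put $L=d^{3/2}$, $\varepsilon_1=\varepsilon\delta/(18d)$ and $\varepsilon_0=\delta^2\varepsilon_1/(16d)$. Take a continuous $\chi:[0,L]\to[0,1]$ with $\chi(0)=0$, $\chi=1$ on $[\varepsilon_0,d/8]$ and $\chi=0$ on $[d/4,L]$. Apply Theorem~\ref{thm:univ} to $\chi+\frac32\delta^2$ with accuracy $\delta^2/2$. This gives $\mathcal C$ and $\mathcal C'$. After a change of time unit that depends only on $d$ and $\varepsilon$, the profile of $\mathcal C$ satisfies
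\begin{equation}\label{band}
\chi+\delta^2\le g\le\chi+2\delta^2\quad\text{on }[0,L].
\end{equation}

\textbf{Step 4: proof of (ii).} At $w^\vartheta$, convexity of $Q$ and comparison with $\beta^\circ$ give
\[
d\,Q\big(\|\beta\|_1/(d\vartheta^2)\big)\le\sum_jQ(\beta_j/\vartheta^2)\le d\,Q(1/\vartheta^2).
\]
So $\|\beta\|_1\le d$. For $\vartheta\le1$ it follows that $\sum_j\gamma_j\le4d$ and $\Tr H\le5d$, as claimed.

For every schedule in (ii) we have $\lambda_1(t)\le5d/c_0$ at all times. This is Theorem~\ref{thm:rev}, or Lemma~\ref{lem:basic}(iv) in the case of $\mathcal C'$. Hence $\delta\|\beta_J\|_1\le1/4$ and $\|e_S\|_1\ge3/4$. By \eqref{risk}, $\mathcal E\ge9/16$. The same conclusion holds for the interpolator of least $\ell_1$ norm, whose norm is at most $\sqrt d$.

\medskip
We turn to (i). At $w^1$ we have $\sum_jQ(\beta_j)\le\|\beta^\circ\|_2^2/2\le1/2$, so $|\beta_j|\le2$ and $p_j^\pm\in[0.1,3]$. Therefore
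\[
m_I(0)\le5r,\qquad m_J(0)\ge d,\qquad\mathcal D^\circ(0)\le Cd,\qquad\mathcal D^*(0)\le Cd\log d .
\]
Let $T_*$ be the first time at which $m_J=d/2$ or $\Tr K=L$. We work on $[0,T_*)$ and will show that $T_*=\infty$. On this interval $\lambda_1\ge d/4$. Also $\delta^2\Tr K$, $\delta^2m_J$ and $n\varepsilon_0$ are $O(d^{-1/2})$.

\textbf{Step 5: the bulk stays small.} Let $u$ be a top unit eigenvector of $K$ and $\Pi=\mathrm{Id}-uu^T$. By \eqref{split}, $\Tr(\Pi K)=\sum_{i\ge2}\lambda_i\le\Tr K'$.

Let $t_0\le t$ and insert \eqref{band} into $R(t)\le R(t_0)$. The term $\int_0^{\lambda_1}\chi$ is the same at both times and cancels. This leaves
\[
\sum_{i\ge2}\min(\lambda_i(t),d/8)\le Cm_I(t_0)+Cd^{-1/2}.
\]
For $t_0=0$ the right side is at most $Cc_2d<d/8$. So $\lambda_2(t)<d/8$, and the left side equals $\Tr(\Pi K)$.

It follows from \eqref{split} that $\|\Pi\bar A\|^2\le\Tr(\Pi K)/m_J\le Cc_2$. Since $\|\bar A-Z_0\|\le C\delta$, the vector $u$ is nearly parallel to $Z_0$. By (a), $|u^T\bar A|\ge1/2$ and $\|\Pi Z_i\|^2\ge1/2$ for $i\in I$. Hence $m_I\le2\Tr(\Pi K)$, and
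\begin{equation}\label{mono}
m_I(t)\le Cm_I(t_0)+Cd^{-1/2}\qquad(t_0\le t).
\end{equation}
In particular $m_I\le Cr$.

\textbf{Step 6: the price of each feature.} The identity $\Pi Ku=0$ reads $m_J(u^T\bar A)\Pi\bar A=-\Pi K'u$. Thus $\|\Pi\bar A\|\le C(m_I/d+\delta^2)$. For $j\in J$ we have $\|A_j-\bar A\|\le C\delta$. Since $\chi(K)\preceq\Pi$, \eqref{band} gives
\begin{equation}\label{priceJ}
\delta^2/2\le\theta_j\le C\big(\delta^2+m_I^2/d^2\big)\qquad(j\in J).
\end{equation}
Let $\Pi_0$ be the spectral projection of $K$ onto $[0,\varepsilon_0)$. Then $\chi(K)\succeq\Pi-\Pi_0$ and $\Tr(\Pi_0K)\le n\varepsilon_0$. Therefore
\begin{equation}\label{priceI}
\sum_{i\in I}\theta_i\gamma_i/2\ge m_I/4-n\varepsilon_0,\qquad\theta_i\le C\quad(i\in I).
\end{equation}

\textbf{Step 7: approach to the target.} Let
\[
\Delta=\sum_{j\in J\setminus S}\gamma_j/2+\sum_{j\in S}\big(\gamma_j/2-|\beta_j|\big),
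\]
which is a sum of nonnegative terms. By (c), $\|e_S\|_1\le\varrho(\delta\Delta+m_I/2)$. The sum $\sum_S(|\beta_j^*|-|\beta_j|)_+$ is at most $\|e_S\|_1/\delta$ and at most $1/\delta$. So \eqref{priceJ} yields
\[
\sum_{j\in S}\theta_j\big(|\beta_j^*|-|\beta_j|\big)
\le C\delta\|e_S\|_1+\frac{Cm_I^2}{\delta d^2}
\le\frac{\delta^2\Delta}4+\frac{m_I}8,
\]
where we used $m_I\le Cr$ and took $\varrho$ and $c_2$ small. Combining this with \eqref{dD}, \eqref{priceJ} and \eqref{priceI}, we obtain
\begin{equation}\label{key}
\dot{\mathcal D}^*\le-\frac{m_I}8-\frac{\delta^2\Delta}4+n\varepsilon_0,
\qquad
\dot{\mathcal D}^\circ\le-\frac{m_I}4+C\sqrt d .
\end{equation}
Moreover, $\|p-q^*\|_1\le m_I/2+\Delta+\|e_S\|_1/\delta\le2\Delta+m_I/\delta$. By Lemma~\ref{lem:kl},
\begin{equation}\label{conv}
\dot{\mathcal D}^*\le-\frac{\delta^2}8\min(\mathcal D^*,1/2)+\frac{\delta^2\varepsilon_1}{16}.
\end{equation}
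In particular $\mathcal D^*\le Cd\log d$ throughout. Lemma~\ref{lem:kl} then gives $\Tr K\le C\|p\|_1\le Cd\log d\le L/2$.

\textbf{Step 8: the outlier survives.} Integrate both inequalities in \eqref{key}, using $\mathcal D^*,\mathcal D^\circ\ge0$, and average \eqref{mono} over $t_0\in[0,t]$. Together with $m_I\le Cr$, this gives
\[
m_I(t)\le C\min\Big(r,\frac dt\Big)+C\min\Big(\sqrt d,\frac{d\log d}t\Big)+Cd^{-1/2}.
\]

Suppose $t\le d^{3/2}$. Then $\int_0^tm_I^2\le C(rd+d^{3/2}\log d)$. By \eqref{priceJ}, for $j\in J$,
\[
\int_0^t\theta_j\le Cc_2+Cd^{-1/2}\log d\le\log2 .
\]
By \eqref{mirror}, $w_j^+w_j^-\ge1/2$, and so $m_J\ge|J|\ge0.9d$.

Suppose $t>d^{3/2}$. Then $m_I\le1$, and (c) gives
\[
1=\delta\|\beta^*\|_1\le\delta\|\beta_S\|_1+\|e_{S^c}\|_1\le(\delta m_J+m_I)/2.
\]
Hence $m_J\ge1/\delta\ge d$.

We have shown that $m_J\ge0.9d$ and $\Tr K\le L/2$ on $[0,T_*)$. By continuity, $T_*=\infty$.

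Finally, by \eqref{conv}, $\mathcal D^*$ decreases at rate at least $\delta^2\varepsilon_1/16$ whenever $\mathcal D^*\ge\varepsilon_1$. So $\mathcal D^*\le\varepsilon_1$ after a time $T_0$ that depends only on $d$ and $\varepsilon$. From then on, Lemma~\ref{lem:kl} and \eqref{risk} give
\[
\mathcal E\le s\|p-q^*\|_1^2\le9s\varepsilon_1/\delta\le\varepsilon/2 .
\]
This proves (i). \hfill$\Box$

\begin{thebibliography}{99}\small
\bibitem{agz} N.~Agarwal, S.~Goel and C.~Zhang. Acceleration via fractal learning rate schedules. ICML, 2021.
\bibitem{blanc} G.~Blanc, N.~Gupta, G.~Valiant and P.~Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. COLT, 2020.
\bibitem{dml} A.~Damian, T.~Ma and J.~D.~Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
\bibitem{fr} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
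\bibitem{goujaud} B.~Goujaud, D.~Scieur, A.~Dieuleveut, A.~Taylor and F.~Pedregosa. Super-acceleration with cyclical step-sizes. arXiv:2106.09687.
\bibitem{ghsz} M.~G\"urb\"uzbalaban, Y.~Hu, U.~\c{S}im\c{s}ekli and L.~Zhu. Cyclic and randomized stepsizes invoke heavier tails in SGD than constant stepsize. TMLR, 2023.
\bibitem{haochen} J.~Z.~HaoChen, C.~Wei, J.~D.~Lee and T.~Ma. Shape matters: understanding the implicit bias of the noise covariance. COLT, 2021.
\bibitem{kelner} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. COLT, 2024.
\bibitem{ky} H.~J.~Kushner and G.~G.~Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.
\bibitem{lwm} Y.~Li, C.~Wei and T.~Ma. Towards explaining the regularization effect of initial large learning rate in training neural networks. NeurIPS, 2019.
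\bibitem{lwa} Z.~Li, T.~Wang and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
\bibitem{musso} D.~Musso. Stochastic gradient descent with random learning rate. Preprint, 2020.
\bibitem{nakkiran} P.~Nakkiran. Learning rate annealing can provably help generalization, even for convex problems. arXiv:2005.07360.
\bibitem{oymak} S.~Oymak. Provable super-convergence with a large cyclical learning rate. IEEE Signal Processing Letters, 2021.
\bibitem{ssp} A.~Shalova, A.~Schlichting and M.~Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293.
\bibitem{smith} L.~N.~Smith. Cyclical learning rates for training neural networks. WACV, 2017.
\bibitem{woodworth} B.~Woodworth, S.~Gunasekar, J.~D.~Lee, E.~Moroshko, P.~Savarese, I.~Golan, D.~Soudry and N.~Srebro. Kernel and rich regimes in overparametrized models. COLT, 2020.
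\bibitem{zhu} L.~Zhu, C.~Liu, A.~Radhakrishnan and M.~Belkin. Catapults in SGD: spikes in the training loss and their impact on generalization through feature learning. arXiv:2306.04815.
\end{thebibliography}

\end{document}
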